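# OPTIMAL CONVERGENCE OF DENSITY ESTIMATORS WITH TWO-SIDED COMPACTLY SUPPORTED KERNELS IMPLIES APPROXIMATE DIFFERENTIABILITY ALMOST EVERYWHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f$ be the kernel estimator, with bandwidth $h$ and a kernel $K$ of order $r$, of a univariate density $f$. Its bias can have the optimal order $h^r$ at points where $f$ is not differentiable. We show that, if differentiability is understood in the approximate sense, such points form a null set. Suppose that $K$ is square integrable, has compact support and is not concentrated on one side of the origin. If the bias is $O(h^r)$ at each point of a set $E$ of finite measure, then $f$ agrees on $E$ with a $C^r$ function, apart from a subset of arbitrarily small measure. The kernel need not be symmetric or smooth, nothing is assumed about the density, and the bound need not be uniform on $E$. For kernels of bounded variation the same conclusion follows from the mean square error rate $n^{-2r/(2r+1)}$ with the usual bandwidths. The conclusion fails for the half-normal kernel.

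*Key words and phrases:* Kernel density estimation, bias, mean square error, converse theorems, approximate derivatives, Mellin transform.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real observations with density $f$. The estimator of Rosenblatt (1956) and Parzen (1962) and its bias are

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad B(x,h)=\int K(t)f(x-ht)\,dt-f(x),\tag{1.1}$$

where $\int K=1$. The kernel has order $r\ge1$ if $\int t^jK(t)\,dt=0$ for $0<j<r$ and

$$C_r=\frac1{r!}\int(-t)^rK(t)\,dt\ne0 .\tag{1.2}$$

For smooth $f$, Taylor's formula gives $B(x,h)=C_rf^{(r)}(x)h^r+o(h^r)$, and hence the rate $n^{-2r/(2r+1)}$ for the mean square error (MSE). Karunamuni and Mehra (1991) obtained this rate under conditions on one-sided finite differences, which permit a corner at $x$. They used $K(t)=\frac12\{K_0(t)+K_0(-t)\}$, with $K_0$ a measurable kernel of order $r$ on $(0,1)$. Part of their motivation was that most continuous functions are nowhere differentiable. It is therefore natural to ask whether a nondifferentiable density can have the optimal rate on a set of points of positive measure.

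Converse theorems are well known when the bias is measured in a norm (see Shapiro (1969), Kerkyacharian and Picard (1993) and Bertin and Rivoirard (2009)). They do not apply here, since a set of positive measure may contain no interval. Pointwise converse theorems go back to Marcinkiewicz and Zygmund (1936), Stein and Zygmund (1964) and Ash (1967). These authors treat differences $\sum a_if(x+b_ih)$ with finitely many nodes, and their arguments place all nodes but one in a good set. That device is unavailable for a general kernel, for instance an infinitely differentiable one, because the integral in (1.1) involves the bad set as well.

Two examples limit what can be expected.

*Example* 1.1. Let $q_1,q_2,\dots$ enumerate the rationals. Let $\psi_j\ge0$ be a smooth function supported within $2^{-j}$ of $q_j$, with integral $2^{-j(r+2)}$ and maximum at least $j$. The density $c\sum\psi_j$ is unbounded on every interval. Yet its bias is $O(h^r)$ almost everywhere for each bounded kernel of order $r$ on $[-1,1]$. Any conclusion must therefore allow a small set to be discarded.

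*Example* 1.2. Let $f=cf_0(x)(2+\sum_{j\ge1}2^{-j}\cos2^jx)$, where $f_0\ge0$ is smooth, has compact support and equals 1 on $[0,1]$. Every symmetric kernel of compact support has bias $O(h)$. Yet $f$ agrees with no $C^1$ function on a subset of $[0,1]$ of positive measure. An integer rate can thus be expected to give the corresponding derivative only when it equals the order of the kernel.

The object of this paper is to prove the converse theorem, in the form these examples leave possible, for every square integrable two-sided kernel of compact support. We know of no earlier result of this kind for general kernels. Some hypothesis on the kernel is needed, as we show with the half-normal kernel.

The proof is a downward induction on the order of a derivative of the Cauchy integral of $f$. Each step discards a small set of points, and compactness of the support makes the total loss small. The scheme is inspired by the iteration of Lebeau and Robbiano (1995) for the heat equation and by its version for measurable sets in Apraiz et al. (2014). Here there is no differential equation, and Mellin transforms in the bandwidth take its place.

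Section 2 states the results and Section 3 proves them. Section 4 contains an extension to measures and derivative estimators, and returns to the examples.

## 2. Main results

We use the following condition.

**(K)** $K$ is real and square integrable, has compact support and integral 1, and does not vanish almost everywhere on either of $(-\infty,0)$ and $(0,\infty)$.

Let $E$ be a measurable set of finite Lebesgue measure $|E|$. We say that $f$ is *almost $C^\beta$ on $E$* if for each $\epsilon>0$ there is $g\in C^\beta(\mathbb R)$ with

$$|\{x\in E:f(x)\ne g(x)\}|<\epsilon .$$

For non-integer $\beta$, $C^\beta$ denotes the Hölder class. For an integer $r$, the *approximate derivative* $f^{(r)}_{\rm ap}$ is defined to be $g^{(r)}$ on $\{f=g\}$. This determines it almost everywhere on $E$.

Our hypothesis on the bias is

$$\frac1h\int_0^h|B(x,u)|\,du=O(h^\beta)\quad\text{as }h\to0,\ \text{for each }x\in E.\tag{2.1}$$

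It holds in particular if $B(x,h)=O(h^\beta)$. The constants may depend on $x$ in any way.

THEOREM 2.1. *Let $K$ satisfy* (K) *and have order $r\ge1$, and let $f$ be any density. If* (2.1) *holds with $\beta=r$, then $f$ is almost $C^r$ on $E$. Moreover, for almost every $x\in E$,*

$$\liminf_{h\to0}\frac{B(x,h)}{h^r}\le C_rf^{(r)}_{\rm ap}(x)\le\limsup_{h\to0}\frac{B(x,h)}{h^r}.\tag{2.2}$$

THEOREM 2.2. *Let $K$ satisfy* (K), *let $f$ be any density, and let $\beta>1/2$ be a non-integer. If* (2.1) *holds, then $f$ is almost $C^\beta$ on $E$. For bounded $K$ this is true for every non-integer $\beta>0$.*

COROLLARY 2.1. *Let $K$ satisfy* (K), *have order $r$ and be of bounded variation. Let $f$ be any density and $h_n=cn^{-1/(2r+1)}$, $c>0$. If $\mathrm{MSE}[\hat f(x)]=O(n^{-2r/(2r+1)})$ for each $x\in E$, then $f$ is almost $C^r$ on $E$, and for almost every $x\in E$*

$$\limsup_{n\to\infty}n^{2r/(2r+1)}\mathrm{MSE}[\hat f(x)]\ge c^{2r}C_r^2f^{(r)}_{\rm ap}(x)^2+c^{-1}f(x)\int K^2 .\tag{2.3}$$

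*Remark* 2.1. The right-hand side of (2.3) is the classical constant for smooth densities. Thus, for these kernels and bandwidths, no density improves on the classical formula on a set of positive measure. Similarly, by (2.2), a bias of order $o(h^r)$ on $E$ forces $f^{(r)}_{\rm ap}=0$ almost everywhere on $E$.

*Remark* 2.2. The symmetrized kernel of Karunamuni and Mehra (1991) satisfies (K) whenever $\int K_0^2<\infty$, which their variance bound requires. For even $r$ it has order $r$, and Theorem 2.1 applies. For odd $r$ its order exceeds $r$. A bias of order $h^r$ then gives the conclusion of Theorem 2.2 for every non-integer $\beta\in(1/2,r)$; compare Example 1.2.

THEOREM 2.3. *Let $K(t)=(2/\pi)^{1/2}e^{-t^2/2}$ for $t<0$ and $K(t)=0$ otherwise, so that $r=1$. There is a continuous density with $B(x,h)=O(h)$ for almost every $x$ which agrees with no $C^1$ function on a subset of $[0,1]$ of positive measure.*

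## 3. Proofs of theorems

We first state the result on which Theorems 2.1 and 2.2 rest. For a real integrable $f$ with Fourier transform $\mathcal Ff(\xi)=\int f(y)e^{-i\xi y}dy$, put

$$\Phi(\zeta)=\frac1{2\pi i}\int\frac{f(y)\,dy}{y-\zeta}=\frac1{2\pi}\int_0^\infty\mathcal Ff(\xi)e^{i\zeta\xi}d\xi,\qquad\operatorname{Im}\zeta>0 .$$

Then $2\operatorname{Re}\Phi$ is the Poisson integral of $f$. Let $\mathcal C_x$ be the cone $\{x'+iy:y>0,\ |x'-x|\le y/6\}$.

THEOREM 3.1. *Let $\mu$ be a finite real measure on $[-1,1]$ whose restrictions to $t>0$ and to $t<0$ are both nonzero. Suppose that $\int|t|^{-\gamma}d|\mu|<\infty$, where $0<\gamma<1$, and let $\beta>1-\gamma$. Suppose that* (2.1) *holds for*

$$B(x,u)=\int f(x+ut)\,d\mu(t)-P_x(u),\tag{3.1}$$

*where each $P_x$ is a polynomial of degree less than $\beta$. Then for almost every $x\in E$ and every integer $j>\beta$,*

$$|\Phi^{(j)}(\zeta)|\le C_{x,j}(\operatorname{Im}\zeta)^{\beta-j},\qquad\zeta\in\mathcal C_x .\tag{3.2}$$

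We need some notation and three lemmas. We may assume that $\int|f|\le1$. Write $f^*$ for the Hardy–Littlewood maximal function, which is finite almost everywhere, and put $b=\beta+2$.

For functions on $(0,\infty)$ let

$$\tilde v(z)=\int_0^\infty v(h)h^{-z-1}dh,\qquad(u\star v)(h)=\int_0^\infty u(s)v(h/s)\frac{ds}s .$$

The transform of $u\star v$ is $\tilde u\tilde v$. Both operations always act on the variable $h$. We write $\tau=\operatorname{Im}z$ and $q^*(z)=\overline{q(\bar z)}$.

Let $\mathcal A(a,b)$ consist of the functions $q$ analytic on $a\le\operatorname{Re}z\le b$ with $\|q\|=\sup(1+|z|)^2|q(z)|<\infty$. Put $\sigma_q(s)=(2\pi i)^{-1}\int q(z)s^zdz$, the integral being along any vertical line of the strip. Then $\tilde\sigma_q=q$ in the open strip, and

$$|\sigma_q(s)|\le\|q\|\min(s^a,s^b).\tag{3.3}$$

Suppose that $u$ is continuous and that $\tilde u=q_1\tilde v_1+q_2\tilde v_2$ on $\operatorname{Re}z=a$, with $q_i\in\mathcal A(a,b)$ and all three transforms absolutely convergent. Then Mellin inversion and Fubini's theorem give

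$$u=\sigma_{q_1}\star v_1+\sigma_{q_2}\star v_2 .\tag{3.4}$$

For integers $k\ge1$ let $G_k(s)=s^ke^{-s}/\Gamma(k)$, so that $\tilde G_k(z)=\Gamma(k-z)/\Gamma(k)$. Define

$$A_k(\zeta,h)=\frac{(-ih)^k}{\Gamma(k)}\Phi^{(k)}(\zeta+ih)=\frac1{2\pi}\int_0^\infty G_k(h\xi)\mathcal Ff(\xi)e^{i\zeta\xi}d\xi .\tag{3.5}$$

For real $x$ we have $|A_k(x,h)|\le k/h$ and $h\,\partial_hA_k=k(A_k-A_{k+1})$. Taylor's series for $\Phi^{(k)}$ reads

$$A_k(x+\rho h,h)=\sum_{j\ge0}\binom{k+j-1}j(i\rho)^jA_{k+j}(x,h),\qquad\rho\in\mathbb C,\ |\rho|<1 .\tag{3.6}$$

The facts about Hardy spaces used below are in Chapter II of Garnett (1981).

LEMMA 3.1. *Let $-1<a<b$ and $0<\epsilon<1/3$. Let $P$ be bounded and analytic for $a-3\epsilon<\operatorname{Re}z<b+3\epsilon$, and suppose that*

$$\int\log\Big(\max_{|z-b-iy|\le\epsilon}|P(z)|\Big)\frac{dy}{1+y^2}>-\infty .\tag{3.7}$$

*Then there are a function $\ell$, analytic and $O((1+|z|)^{-2})$ on $\operatorname{Re}z\le b$, and a positive measure $\nu$ with $\int(1+y^2)^{-1}d\nu<\infty$, such that $\ell/P\in\mathcal A(a,b)$ and*

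$$\frac1{|\ell(z-R)|}\le C(R+|z|)^2\exp\int\frac{CR\,d\nu(y)}{R^2+(\tau-y)^2}\tag{3.8}$$

*for $-2\le\operatorname{Re}z\le b$ and all large $R$. Also $\sigma_\ell(s)=0$ for $s>1$.*

PROOF. Assume that $|P|\le1$, and put

$$\psi(y)=-\int_{a-2\epsilon}^{b+2\epsilon}\log|P(u+iy)|\,du .$$

A subharmonic function $v\le0$ on a domain satisfies $\int_{S_1}|v|\le C|\max_{S_2}v|$ for given compact subsets $S_1,S_2$. This follows from the sub-mean inequality along a chain of discs. Applying it to vertical translates of $\log|P|$ and using (3.7), we get $\int\psi(y)(1+y^2)^{-1}dy<\infty$.

Let $z_1,z_2,\dots$ be the zeros of $P$, with multiplicity, in $a-\epsilon\le\operatorname{Re}z\le b+\epsilon$. Testing the Laplacian of $\log|P|$ against a cut-off function shows that at most $C\int_{y-2}^{y+2}\psi$ of them satisfy $|\operatorname{Im}z_j-y|\le1$. Hence $\nu=\psi\,dy+\sum\delta_{\operatorname{Im}z_j}$ has the stated integrability. In particular the $z_j$ are the zeros of a Blaschke product $\mathcal B$ for the half-plane $\operatorname{Re}z<c$, where $c=b+1$.

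The function $\log^+|\mathcal B/P|$ is subharmonic for $a-\epsilon<\operatorname{Re}z<b+\epsilon$ and is at most $-\log|P|$. So for $a\le\operatorname{Re}z\le b$,

$$\log|\mathcal B(z)/P(z)|\le C\int_{\tau-1}^{\tau+1}\psi\le C'\int\frac{(c-\operatorname{Re}z)\,\psi(y)\,dy}{|z-c-iy|^2}.$$

The last expression is $-\log|\mathcal O(z)|$ for a zero-free analytic function $\mathcal O$ on $\operatorname{Re}z<c$. Take $\ell(z)=\mathcal B(z)\mathcal O(z)(c+1-z)^{-2}$. Then (3.8) follows from the formula for $|\mathcal O|$ and the inequality

$$-\log|\mathcal B(z)|\le\sum_j\frac{2(c-\operatorname{Re}z)(c-\operatorname{Re}z_j)}{|z-z_j|^2}.$$

For $s>1$, moving the line of integration to $-\infty$ gives $\sigma_\ell(s)=0$. □

Given such $\ell$ and $\nu$, put $L=50b$ and

$$\epsilon_T=T^{-1}+T^{-2}\nu([-4LT,4LT]),\qquad Y_{R,N}(x,h)=\int_0^1s^R\sigma_\ell(s)A_N(x,h/s)\frac{ds}s .$$

Note that $\epsilon_T\to0$ as $T\to\infty$. The factor $s^R$ moves the zeros of $\ell$ out of the strip, and this allows us to recover $A_k$ from $Y_{R,N}$ with a small error.

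LEMMA 3.2. *Let $T$ be a large integer, and let the integers $R,k,N$ satisfy $T\sqrt{\epsilon_T}\le R\le T$, $b+1\le k\le N-2$ and $N\le2T$. Then at every real $x$*

$$A_k=\sigma_{q_1}\star Y_{R,N}+\sigma_{q_2}\star A_N,\tag{3.9}$$

*where $q_1,q_2\in\mathcal A(-2,b)$ and, uniformly in $R,k,N$,*

$$\|q_1\|\le e^{o(T)},\qquad\|q_2\|\le e^{o(T)-2\min(T,\,N-k)} .$$

PROOF. Let

$$\Pi(z)=\frac{\tilde G_k(z)}{\tilde G_N(z)}=\prod_{j=k}^{N-1}\frac j{j-z},\qquad\chi(z)=\exp\Big\{-\Big(\frac z{LT}\Big)^{4T}\Big\},$$

and put $q_1(z)=\chi(z)\Pi(z)/\ell(z-R)$ and $q_2=(1-\chi)\Pi$. Throughout the strip, $|\Pi|\le CT^b$.

If $|z|\le LT/2$, then $|1-\chi|\le2e^{-2T}$. If $|z|\ge LT/2$, the argument of $z^{4T}$ is at most $4\pi b/L<1$ in absolute value, so that

$$|\chi(z)|\le\exp(-\tfrac12|z/LT|^{4T}).\tag{3.10}$$

In the latter range each factor of $\Pi$ has modulus at most $4T/|z|\le e^{-2}$. These estimates give the bound for $q_2$.

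For $|z|\le2LT$ the integral in (3.8) is at most

$$CR^{-1}\nu([-4LT,4LT])+CR\int_{|y|>4LT}y^{-2}d\nu=o(T).$$

For $|z|>2LT$ it is at most $CT|z|^2$, which is absorbed by (3.10). This gives the bound for $q_1$.

Comparing transforms, we find

$$G_k=\sigma_{q_1}\star(s^R\sigma_\ell)\star G_N+\sigma_{q_2}\star G_N .$$

All the factors are integrable with respect to $ds$, so substitution in (3.5) gives (3.9). □

For a measurable set $F$ and $Q\ge1$, let $F^Q$ be the set of $x\in F$ such that

$$|F\cap(x-t,x+t)|\ge t/Q\quad\text{for all }0<t\le1 .$$

Part (ii) of the next lemma is a standard inequality of Remez type.

LEMMA 3.3. (i) *If $F\subset[-m,m]$, then $|F\setminus F^Q|\le(2m+2)/Q$.*

(ii) *Let $x\in F^Q$ and $0<\rho\le1$. Let $W$ be analytic with $|W|\le M_1$ on $|\zeta-x|\le\rho$, and let $|W|\le M_0$ at the points of $F$ in this disc. Then for $0<\lambda\le1/2$ and every integer $d\ge1$,*

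$$|W(\zeta)|\le(8eQ)^d(M_0+M_1\lambda^d),\qquad|\zeta-x|\le\lambda\rho .$$

PROOF. (i) A compact subset of $F\setminus F^Q$ is covered by finitely many intervals $I\subset[-m-1,m+1]$ with $|F\cap I|<|I|/(2Q)$. They can be chosen so that no point lies in more than two of them. Summing over these intervals proves (i).

(ii) Let $t=\lambda\rho$. On $|\zeta-x|\le t$, $W$ differs from its Taylor polynomial of degree $d-1$ by at most $2M_1\lambda^d$. The set $F\cap(x-t,x+t)$ contains $d$ points at mutual distances at least $t/(2Qd)$. On the disc, the moduli of the Lagrange basis polynomials for these points have sum at most $(8Qd)^{d-1}/(d-1)!\le(8eQ)^{d-1}$. Interpolating the Taylor polynomial at these points gives the bound. □

PROOF OF THEOREM 3.1.

*Step* 1. *Smoothing in the bandwidth.* For real $\phi\in C_c^\infty(0,1)$ put

$$V(x,h)=\iint f(x+hvt)\phi(v)\,dv\,d\mu(t),\qquad\kappa(s)=\iint e^{isvt}\phi(v)\,dv\,d\mu(t).$$

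Then $|\kappa(s)|\le Cs^{-\gamma}$ for $s>0$. If $f^*(x)<\infty$, then $V(x,\cdot)$ is continuous and bounded by $Cf^*(x)$. If also $\int\phi=0$, then

$$G_k\star V=2\operatorname{Re}(\kappa\star A_k)\quad\text{at }x.\tag{3.11}$$

Indeed, by Fubini's theorem each side has the form $\int f(x+ht)\varphi(t)\,dt$ with $\varphi$ real and integrable. In both cases $\int e^{ist}\varphi(t)\,dt=(G_k\star\kappa)(s)$ for $s>0$.

Now fix $\phi\ne0$ with $\int\phi(v)v^jdv=0$ for all integers $0\le j\le b+1$. This removes $P_x$, and $\kappa(s)=O(s^{b+1})$. Almost every point of $E$ therefore belongs to one of the measurable sets

$$E_m=\{x\in[-m,m]:f^*(x)\le m,\ |V(x,h)|\le mh^\beta\text{ for all }h>0\}.$$

We fix $m$ and work on $E_m$.

The functions

$$m_\pm(z)=\int\phi(v)v^zdv\int_{\pm t>0}|t|^zd\mu(t)$$

are bounded and analytic for $\operatorname{Re}z>-\gamma$ and real on the real axis. Neither vanishes identically. The transform $M=\tilde\kappa$ is bounded on closed substrips of $-\gamma<\operatorname{Re}z<b+1$, and

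$$M(z)=\Gamma(-z)\{e^{-i\pi z/2}m_+(z)+e^{i\pi z/2}m_-(z)\}.\tag{3.12}$$

To see this for $-\gamma<\operatorname{Re}z<0$, insert a factor $e^{-\epsilon s}$ in the integral and let $\epsilon\to0$. The general case follows by continuation. Define

$$\Delta(z)=M(z)M^*(z-1)+M^*(z)M(z-1),\qquad1-\gamma<\operatorname{Re}z<b+1 .$$

Multiplying out and using the reflection formula, we get

$$\Delta(z)=2\pi\frac{\Gamma(-z)}{\Gamma(z)}D(z),\qquad D(z)=m_+(z)m_-(z-1)+m_-(z)m_+(z-1).\tag{3.13}$$

We claim that both $\Delta$ and $M$ satisfy (3.7). Recall that a nonzero bounded analytic function in a right half-plane has zeros satisfying the Blaschke condition. Also, the logarithm of its modulus is integrable against $(1+\tau^2)^{-1}$ on vertical lines.

For $\Delta$ it suffices, by Stirling's formula, to show that $D\not\equiv0$. Otherwise $H=m_+/m_-$ satisfies $H(z+1)=-H(z)$. Choose $z_0$ with $m_\pm(z_0)\ne0$. Then $m_+-H(z_0)m_-$ vanishes at $z_0,z_0+2,z_0+4,\dots$, and hence identically. So $H$ is a nonzero constant, which is impossible.

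For $M$, let $\Psi=m_++e^{i\pi z}m_-$. Then

$$\Psi'm_--\Psi(m_-'+i\pi m_-)=m_+'m_--m_+m_-'-i\pi m_+m_-=:\Omega .$$

The function $\Omega$ is bounded for $\operatorname{Re}z>0$. It is not identically zero, because its imaginary part on the real axis is $-\pi m_+m_-$. By Cauchy's estimate, (3.12) and Stirling's formula,

$$|\Omega(b+iy)|\le C|y|^C\max_{|z-b-iy|\le\epsilon}|M(z)|$$

for $y\ge1$. Using $m_-+e^{-i\pi z}m_+$ in the same way gives this inequality for $y\le-1$. The claim follows.

Finally, fix numbers $a,\alpha,p$ with

$$1-\gamma<a<\alpha<\min(1,\beta),\qquad1<p<\alpha+\gamma .$$

In particular $p<2$.

*Step* 2. *A bound with a smaller exponent.* We show that at each density point $x$ of $E_m$,

$$|A_k(x,h)|\le C_xe^{k/2}h^\alpha\qquad(k\ge b+1,\ h>0).\tag{3.14}$$

Apply Lemma 3.1 to $M$ on the strip $-\gamma/2\le\operatorname{Re}z\le b$. In this step $\ell$ and $Y$ refer to that choice.

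Put $X=\sigma_{\ell/M}\star V$. By (3.3), $\int|X(x',h)|\,dx'\le C$, and $|X|\le Ch^\beta$ on $E_m$. Since $\sigma_{\ell/M}\star\kappa=\sigma_\ell$, the Fourier transform of $X(\cdot,h)$ equals $\sigma_\ell(h\xi)\mathcal Ff(\xi)$ for $\xi>0$. It therefore vanishes for $\xi>1/h$. Thus $e^{-i\zeta/h}X(\zeta,h)$ extends to a function in the Hardy space $H^1$ of the lower half-plane.

Let $\operatorname{Im}\zeta=-y<0$, and let $\omega$ be the harmonic measure of $\mathbb R\setminus E_m$ at $\zeta$. Apply the Poisson inequality to the logarithm of the modulus of this function, and use Jensen's inequality on $\mathbb R\setminus E_m$. The result is

$$|X(\zeta,h)|\le Ce^{y/h}h^{\beta(1-\omega)}y^{-\omega}.\tag{3.15}$$

The positive frequencies of $X$ form the entire function

$$S(\zeta,h)=\frac1{2\pi}\int_0^{1/h}\sigma_\ell(h\xi)\mathcal Ff(\xi)e^{i\zeta\xi}d\xi .$$

We have $|X-S|\le C/y$ in the lower half-plane, and $|S|\le Ch^{-1}e^{\max(y,0)/h}$ everywhere.

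Fix $\alpha'\in(\alpha,\beta)$, let $R\ge1$ be an integer, and consider the circle $|\zeta-x|=Rh$. Where $y\le Rh/2$ we have $|S|\le Ce^{R/2}/h$. Since $x$ is a density point, there is $t_x\in(0,1]$ such that $\omega\le(\beta-\alpha')/b$ on the rest of the circle whenever $Rh\le t_x$. There (3.15) gives $|S|\le Ce^Rh^{\alpha'}+C/h$. Cauchy's estimate and $R!\le eR(R/e)^R$ now yield

$$|h^R\partial_\zeta^RS(x,h)|\le C_xR^b(h^{\alpha'}+e^{-R/2}/h).$$

This also holds when $Rh>t_x$, because the left-hand side never exceeds $C/h$.

By (3.5), $Y_{R,N}=G_N\star\{(-ih)^R\partial_\zeta^RS\}$. Lemma 3.2 with $R=T$ and $N=2T$ therefore gives

$$|A_k(x,h)|\le C_xe^{o(T)}(h^{\alpha'}+e^{-T/2}/h),\qquad b+1\le k\le T .$$

For small $h$ take $T=\lceil4b\log(1/h)\rceil$. This proves (3.14) for $k\le T$. For $k>T$, and for $h$ bounded away from zero, (3.14) follows from $|A_k|\le k/h$.

*Step* 3. *The induction step.* Let $F_0$ be the subset of $E_m$ on which (3.14) holds with a given constant. It suffices to prove (3.2) almost everywhere on $F_0$. Apply Lemma 3.1 to $\Delta$ on the strip $a\le\operatorname{Re}z\le b$. From now on $\ell$, $\nu$, $\epsilon_T$ and $Y$ refer to this choice.

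For $0<\eta<1$ let $w(h)=\max(h^\beta,\eta h^\alpha)$. Then

$$w(h/s)\le w(h)\max(s^{-\alpha},s^{-\beta}).\tag{3.16}$$

Say that $x$ has property $H(T)$ if

$$|A_k(x,h)|\le e^kw(h)\quad\text{for all integers }k\ge T\text{ and all }h>0 .$$

Fix $\delta\in(0,1/4)$ with $(1/p+\delta)(1+\delta)<1-\delta$. We prove the following assertion.

($*$) *Let $T$ be an integer exceeding a bound that does not depend on $\eta$, and let $Q=1/\epsilon_T$. If $H(T)$ holds on a measurable set $F\subset F_0$, then $H((1-\delta)T)$ holds on $(F^Q)^Q$.*

All constants and $o(T)$ terms below are independent of $\eta$, $F$, $x$ and $h$. Note that $Q\le T$. Put

$$N=\lceil(1+\delta)T\rceil,\qquad R=\lceil T\sqrt{\epsilon_T}\rceil .$$

(a) The hypothesis controls one combination of $A_N$ and its complex conjugate. We obtain a second one by comparing nearby points. On $F$ define

$$U=2\operatorname{Re}(\kappa\star A_N),\qquad U_1=2N\operatorname{Re}\{(is\kappa(s))\star A_{N+1}\}.$$

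The integral defining $U_1$ converges because $\alpha+\gamma>1$. By (3.11), $|U|\le Cw$ on $F$.

If $x$ and $x'=x+\rho u$ both lie in $F$, then

$$|A_N(x',u)-A_N(x,u)-i\rho NA_{N+1}(x,u)|\le C(N|\rho|)^pe^Nw(u).$$

For $N|\rho|\le1/(2e)$ this follows from (3.6), since $\binom{N+j-1}j\le N^j$. Otherwise it follows by bounding the three terms separately. Put $u=h/s$ and integrate against $\kappa(s)\,ds/s$. By (3.16) and $p<\alpha+\gamma$,

$$\Big|U(x',h)-U(x,h)-\frac{x'-x}hU_1(x,h)\Big|\le CN^2e^N\Big|\frac{x'-x}h\Big|^pw(h).$$

Let $x\in F^Q$, $h\le1$ and $t=he^{-N/p}$. There is a point $x'\in F$ with $t/(4Q)\le|x'-x|\le t$. Using this point, we get

$$|U_1(x,h)|\le e^{N/p+o(T)}w(h),\qquad x\in F^Q .\tag{3.17}$$

For $h>1$, (3.17) follows directly from (3.14).

By (3.14), the transforms of $A_N$, $U$ and $U_1$ converge absolutely on $\operatorname{Re}z=a$. On that line $N\tilde A_{N+1}=(N-z)\tilde A_N$, and so

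$$\tilde U=M\tilde A_N+M^*\tilde A_N^*,\qquad\tilde U_1=i(N-z)\{M(z-1)\tilde A_N-M^*(z-1)\tilde A_N^*\}.$$

Eliminating $\tilde A_N^*$ gives

$$\ell\tilde A_N=\frac\ell\Delta\Big\{M^*(z-1)\tilde U+\frac{M^*(z)}{i(N-z)}\tilde U_1\Big\}.$$

The coefficients of $\tilde U$ and $\tilde U_1$ have bounded norms in $\mathcal A(a,b)$. By (3.3), (3.4), (3.16) and (3.17), the function $W=\sigma_\ell\star A_N$ satisfies

$$|W(x,h)|\le e^{N/p+o(T)}w(h),\qquad x\in F^Q .\tag{3.18}$$

(b) We next bound a high derivative of $W$. Let $x\in(F^Q)^Q$ and $h\le1$. Since $\sigma_\ell$ vanishes for $s>1$, (3.6) and $H(T)$ show that $W(\zeta,h)$ is analytic on $|\zeta-x|\le h/(2e)$, with modulus at most $C(2e)^Nw(h)$. Apply Lemma 3.3(ii) to the set $F^Q$, with

$$\lambda=(8eQ)^{-2/\delta},\qquad d=\lceil\delta N/\log(8eQ)\rceil .$$

Then $\lambda^d\le e^{-2N}$ and $(8eQ)^d\le8eQe^{\delta N}$. By (3.18),

$$|W(\zeta,h)|\le e^{(1/p+\delta)N+o(T)}w(h),\qquad|\zeta-x|\le\lambda h/(2e).$$

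Differentiation under the integral sign gives

$$h^R\partial_\zeta^RW(x,h)=i^R\frac{\Gamma(N+R)}{\Gamma(N)}Y_{R,N+R}(x,h).$$

Here $\Gamma(N+R)/\Gamma(N)\ge R!$, and

$$R\log(2e/\lambda)=O(T\sqrt{\epsilon_T}\log(1/\epsilon_T))=o(T).$$

Cauchy's estimate therefore yields

$$|Y_{R,N+R}(x,h)|\le e^{(1/p+\delta)N+o(T)}w(h).$$

For $h>1$ this follows from $|A_k|\le k/h$.

(c) Let $(1-\delta)T\le k\le T$. For large $T$ we have $\delta T\le N+R-k\le T$. Apply Lemma 3.2 with $N+R$ in place of $N$, and bound $A_{N+R}$ by $H(T)$. This gives

$$|A_k(x,h)|\le e^{o(T)}\{e^{(1/p+\delta)N}+e^{k-\delta T}\}w(h).$$

By the choice of $\delta$, the right-hand side is at most $e^kw(h)$ for large $T$. This proves ($*$).

*Step* 4. *Conclusion.* Let $T_0$ be a large integer and $T_{j+1}=\lfloor T_j/(1-\delta)\rfloor$. For each $\eta$, (3.14) shows that $H(T_j)$ holds on all of $F_0$ when $j$ is large enough. Descend from there by ($*$). By Lemma 3.3(i) and the geometric growth of $T_j$, the subset of $F_0$ on which $H(T_0)$ fails has measure at most

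$$C\sum_j\epsilon_{T_j}\le\frac C{T_0}+C\int\frac{d\nu(y)}{T_0^2+y^2}.\tag{3.19}$$

This bound does not depend on $\eta$, and the exceptional sets increase as $\eta\downarrow0$. So it also holds for $w(h)=h^\beta$. It tends to zero as $T_0\to\infty$.

Hence for almost every $x\in F_0$ we have $|A_k(x,h)|\le e^kh^\beta$ for all $h$ and all $k\ge k_0(x)$. By (3.6), this gives (3.2) for $j\ge k_0(x)$. Integration along vertical rays from infinity gives (3.2) for the remaining $j>\beta$. □

PROOF OF THEOREM 2.1. After a change of scale, $K$ vanishes off $[-1,1]$. Take $d\mu=K(-t)\,dt$ and $P_x=f(x)$. By the Cauchy–Schwarz inequality, Theorem 3.1 applies with any $\gamma\in(0,1/2)$. Fix $x\in E$ at which (3.2) holds and $f^*(x)<\infty$. Then for all $h>0$,

$$|A_{r+1}(x,h)|\le Ch^r,\qquad\int_0^h|B(x,u)|\,du\le Ch^{r+1}.\tag{3.20}$$

For $\phi\in C_c^\infty(0,1)$ put $\phi_j=\int\phi(v)v^jdv$ and

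$$\Lambda_h(\phi)=r!\,h^{-r}\iint G_{r+1}(s)\phi(v)B(x,hv/s)\,dv\,\frac{ds}s .$$

By (3.20), $\Lambda_h(\phi)$ is bounded in $h$.

Suppose first that $\phi_j=0$ for $j<r$. Then $\kappa(s)=C_r\phi_r(is)^r+O(s^{r+1})$. A direct integration gives

$$\int_0^1(is)^rA_{r+1}(x,h/s)\frac{ds}s=\frac{h^r}{r!}\Phi^{(r)}(x+ih).$$

It follows from (3.11) that

$$|\Lambda_h(\phi)-2C_r\phi_r\operatorname{Re}\Phi^{(r)}(x+ih)|\le\frac C{h^r}\int_0^\infty\min(s^{r+1},1)\,|A_{r+1}(x,h/s)|\frac{ds}s .\tag{3.21}$$

The right-hand side is bounded by (3.20). Choosing $\phi_r\ne0$, we see that $\operatorname{Re}\Phi^{(r)}$ is bounded on the vertical ray at $x$. By (3.2) with $j=r+1$, it is bounded in $\mathcal C_x$.

We now use Plessner's theorem (Zygmund (1959), Chapter XIV). It states that, at almost every real $x$, a function analytic in the upper half-plane either has a finite nontangential limit or maps every nontangential triangle with vertex $x$ onto a dense subset of $\mathbb C$. Hence $\Phi^{(r)}$ has a finite nontangential limit $c(x)$ at almost every $x\in E$.

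By Egorov's theorem there is a compact set $F\subset E$ of Lebesgue points of $f$, with $|E\setminus F|$ as small as we please, such that

$$|\Phi^{(r)}(\zeta)-c(x)|\le\omega(y)\qquad(x\in F,\ \zeta\in\mathcal C_x)$$

for small $y=\operatorname{Im}\zeta$. Here $\omega$ is nondecreasing and $\omega(0+)=0$. Integration along rays from $x$ gives polynomials $J_x$ of degree at most $r$ with

$$|\Phi^{(j)}(\zeta)-J_x^{(j)}(\zeta)|\le Cy^{r-j}\omega(y),\qquad\zeta\in\mathcal C_x,\ 0\le j\le r .$$

For nearby $x,x'\in F$, the point $x+6i|x-x'|$ lies in both cones. Expanding $J_x-J_{x'}$ about this point, we obtain

$$|J_x^{(j)}(x)-J_{x'}^{(j)}(x)|\le C|x-x'|^{r-j}\omega(6|x-x'|).\tag{3.22}$$

These are the compatibility conditions of the extension theorem of Whitney (1934). That theorem gives $g\in C^r(\mathbb R)$ with $g^{(j)}(x)=2\operatorname{Re}J_x^{(j)}(x)$ on $F$ for $j\le r$. The Poisson integral converges to $f$ at Lebesgue points, so $g=f$ on $F$. Thus $f$ is almost $C^r$ on $E$, and $f^{(r)}_{\rm ap}=2\operatorname{Re}c$ almost everywhere.

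Where $c(x)$ exists, Cauchy's estimate gives $A_{r+1}(x,h)=o(h^r)$. By (3.21) and dominated convergence,

$$\Lambda_h(\phi)\to C_r\phi_rf^{(r)}_{\rm ap}(x)\qquad(h\to0).\tag{3.23}$$

The moments of order less than $r$ of an arbitrary $\phi$ can be cancelled by a smooth function of size $O(\epsilon^{-r})$ supported in $(0,\epsilon)$. By (3.20), this changes each side of (3.23) by $O(\epsilon)$. Hence (3.23) holds for every $\phi$.

Take $\phi\ge0$ with $\phi_r=1$. Then $\Lambda_h(\phi)$ is an average of $B(x,u)/u^r$ with respect to a probability measure. For each $u_0>0$, the contribution of $u\ge u_0$ tends to zero by (3.20). This proves (2.2). □

PROOF OF THEOREM 2.2. We may take any $\gamma<1/2$, or any $\gamma<1$ if $K$ is bounded. So Theorem 3.1 applies. Let $d=\lfloor\beta\rfloor$. Choose a compact set $F\subset E$ of Lebesgue points, with $|E\setminus F|$ small, on which (3.2) holds for $j=d+1$ with a uniform constant.

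For $x\in F$, $\Phi^{(d)}$ has a limit at $x$ within $\mathcal C_x$, and differs from it by at most $Cy^{\beta-d}$. The argument above gives (3.22) with $d$ in place of $r$ and $\omega(y)=Cy^{\beta-d}$. The Hölder form of Whitney's theorem (Stein (1970), Chapter VI) then gives $g\in C^\beta(\mathbb R)$ with $g=f$ on $F$. □

PROOF OF COROLL ARY 2.1. For $h_{n+1}<u\le h_n$ write $B(x,u)=B(x,h_n)+Z(x,u)$. Since $K$ has bounded variation,

$$\int|Z(x,u)|\,dx\le C/n\le Cu^{2r+1}.$$

Therefore $\int_0^{h_1}|Z(x,u)|u^{-r-1}du<\infty$ for almost every $x$, and then $\int_0^h|Z(x,u)|\,du=o(h^{r+1})$.

The MSE bound gives $B(x,h_n)=O(h_n^r)$. So (2.1) holds with $\beta=r$ almost everywhere on $E$, and Theorem 2.1 applies. The contribution of $Z$ to (3.23) tends to zero, whence

$$\limsup_{n\to\infty}|B(x,h_n)|/h_n^r\ge|C_rf^{(r)}_{\rm ap}(x)| .$$

Finally, $nh_n\operatorname{Var}\hat f(x)\to f(x)\int K^2$ at every Lebesgue point. □

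PROOF OF THEOREM 2.3. Let $H$ be the entire function with $H(t)=(2/\pi)^{1/2}\int_t^\infty e^{-u^2/2}du$ for real $t$. The bias produced by a function $g\in C_c^\infty(\mathbb R)$ is $\int_0^\infty g'(x+y)H(y/h)\,dy$. We first construct steps whose bias is small at all points outside their intervals of transition.

Consider all finite sums

$$\Theta(y)=h^{-1}\sum_i(-1)^iH((y+d_i)/h),\qquad h>0,\ 0\le d_0<d_1<\cdots .$$

In the sector $|\arg y|<\pi/8$ they satisfy

$$|\Theta(y)|\le h^{-2}\int_0^\infty|e^{-(y+u)^2/(2h^2)}|\,du\le C_0/|y| .$$

Take all functions analytic in the sector, real on the axis and obeying this bound. By Montel's theorem, their restrictions to $[1/3,2/3]$ form a compact convex symmetric set of continuous functions. This set contains no nonzero constant. Separating it from the constant $4^{-j}/j$ by a measure and then mollifying, we obtain $\psi_j\in C_c^\infty(0,1)$ with

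$$\int\psi_j=1,\qquad\Big|\int\psi_j\Theta\Big|\le4^{-j}/j\quad\text{for every }\Theta .$$

Put $\lambda_0=1$. For $j\ge1$ choose $\lambda_j$, the reciprocal of an even integer, such that

$$j\lambda_j\Big(1+\int|\psi_j|\Big)\le2^{-j}\lambda_{j-1}.$$

Let $l_j=2^{-j}\lambda_j$, and define $g_j\in C_c^\infty(0,1)$ by

$$g_j'(y)=\frac{j\lambda_j}{l_j}\sum_{0\le i<1/\lambda_j}(-1)^i\psi_j\Big(\frac{y-i\lambda_j}{l_j}\Big).$$

Then $|g_j|\le2^{-j}\lambda_{j-1}$. Off $Z_j=\bigcup_i[i\lambda_j,i\lambda_j+l_j]$, the function $g_j$ takes the values $0$ and $j\lambda_j$ alternately, and its bias is at most $2^{-j}h$ in absolute value.

With $f_0$ as in Example 1.2 and a suitable $c$, the function $f=c(f_0+\sum g_j)$ is a continuous density. The $3\lambda_{j+1}$-neighbourhood of $Z_j$ has measure at most $4\cdot2^{-j}$. So almost every $x$ lies in only finitely many of these neighbourhoods, and at such a point $B(x,h)=O(h)$.

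Take such an $x$ in $(0,1)$, and consider $|y-x|<3\lambda_j$ for large $j$. On this interval the $g_i$ with $i<j$ are constant, apart from a fixed finite number of smooth terms. The $g_i$ with $i>j$ have sum at most $\lambda_j$ in absolute value. Consequently

$$|f(y)-f(x)|\ge c(j-C_x)\lambda_j$$

on a subinterval of length at least $\lambda_j/2$. Hence $x$ cannot be a point of $\{f=g\}$ at which that set has density one, for any $g\in C^1$. □

## 4. Concluding remarks

The proofs of Theorems 2.1 and 2.2 use only the hypotheses of Theorem 3.1 and, in the integer case, that the $r$-th moment is nonzero. They therefore establish the following statement about generalized differences.

THEOREM 4.1. *Let $f$ be real and integrable, let $E$ have finite measure, and assume the hypotheses of Theorem* 3.1. *If $\beta$ is not an integer, then $f$ is almost $C^\beta$ on $E$. If $\beta=r$ is an integer and $C_r=\int t^rd\mu/r!\ne0$, then $f$ is almost $C^r$ on $E$, and* (2.2) *holds almost everywhere on $E$ with $B$ given by* (3.1).

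For finitely supported $\mu$, the classical theorems cited in Section 1 give ordinary Peano derivatives. Example 1.1 shows that this cannot be expected for general $\mu$.

Theorem 4.1 also covers estimators of $f^{(p)}$, $0<p<r$, based on a square integrable, two-sided, compactly supported kernel with nonzero $r$-th moment. Suppose that at each $x\in E$ the mean of such an estimator is $c(x)+O(h^{r-p})$ for some number $c(x)$. Taking $P_x(u)=c(x)u^p$ shows that $f$ is almost $C^r$ on $E$.

We have not settled the case of a compactly supported kernel concentrated on one side of the origin. For such a kernel the function $D$ in (3.13) vanishes identically, so our proof does not apply. The kernel of Theorem 2.3 is one-sided but does not have compact support, so it does not decide the question either.

*Example* 1.1 (continued). Almost every $x$ satisfies $|x-q_j|\ge2^{1-j}$ for all but finitely many $j$. For such $j$, the bias due to $\psi_j$ vanishes when $h<2^{-j}$. Otherwise it is at most

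$$2^{-j(r+2)}h^{-1}\sup|K|\le2^{-j}h^r\sup|K| .$$

The finitely many remaining terms are smooth, so $B(x,h)=O(h^r)$.

*Example* 1.2 (continued). This density satisfies $|f(x+t)+f(x-t)-2f(x)|\le C|t|$, which gives the bound on the bias. Suppose that $f=g$ on a compact set $F\subset[0,1]$ of positive measure, with $g\in C^1$. On each bounded complementary interval $I$ of $F$, apply the second-difference bound to $f-g$ at a point where $|f-g|$ is largest. This gives $|f-g|\le C|I|$ on $I$. So $f$ is differentiable at the density points of $F$, which contradicts the nowhere differentiability of $\sum2^{-j}\cos2^jx$ proved by Hardy (1916).
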